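# Passive Damping Limitations due to Zero Dynamics near a Weakly Unstable Electromechanical Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic voltage regulator (AVR) that destabilizes an electromechanical mode can also place a non-minimum phase (NMP) zero next to it. We determine how close the zero must be to rule out stabilization by passive damping devices. The setting is a linearized system with collocated inputs and outputs and one unstable mode, in the limit where the growth rate and the coupling to the device both tend to zero. With one input, pole $p$ and zero $q$, no passive device stabilizes the system if $|q-p|+\operatorname{Im}(q-p)$ is asymptotically smaller than $\frac{\pi^2}{16}(\operatorname{Re}p)^2/\operatorname{Im}p$. This includes nonlinear and time-varying devices. If it is asymptotically larger, a periodic passive device with one internal state succeeds. We also find the sharp threshold for any number of inputs and, with one input, for linear time-invariant passive controllers. The results are applied to a single-machine infinite bus model without direct damping, near its critical AVR gain.

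## 1. Introduction

High-gain AVRs can make the rotor oscillations of a loaded generator unstable. One remedy is a converter that modulates its active power in response to the local phase angle. Björk and Johansson (2019) showed, for a single-machine infinite bus (SMIB) model, that the AVR can make this very loop NMP. They concluded that such zeros prevent stabilization when they lie close to the unstable mode. Their evidence was the root locus of one controller structure.

As those authors note, an unrestricted controller can stabilize any mode with a nonzero residue. The classical NMP bounds restrict sensitivity and robustness, but they do not rule out stability (Seron et al., 1997). The same is true of later bounds for local angle feedback (Björk et al., 2022) and for converter networks (Yaermaimaiti et al., 2026). An impossibility theorem therefore needs a class of controllers. We take the passive ones, which never supply net oscillation energy to the grid. They include ideal frequency droop, virtual inertia and classical unregulated machines, in any combination.

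The closest earlier results come from other fields. One tuned absorber of small mass ratio $\mu$ overcomes a negative damping ratio of up to $\sqrt\mu/2$ (Gattulli et al., 2001; Habib and Kerschen, 2015). For a tunnel diode without series loss, the best passive termination tolerates three times the lead inductance that a resistor does (Smilen and Youla, 1961; Frisch, 1964). This is a limit of the kind introduced by Fano (1950). Both results concern time-invariant devices attached to one port of a reciprocal system, and both reappear in the special case $\phi=0$ of Theorem 2.

This paper gives lower bounds on the pole–zero separation needed for passive stabilization, together with matching constructions, for one weakly unstable and weakly coupled mode. Theorem 1 covers nonlinear and time-varying devices at any number of inputs. Theorem 2 covers linear time-invariant (LTI) controllers at one input, and allows the nonzero residue phase that field and AVR dynamics produce. In the SMIB model near the critical gain, the zeros obstruct passive control within an electrical distance of order $\zeta^2$ from the infinite bus, where $-\zeta$ is the damping ratio of the mode. We compute the exact constants. Just beyond that distance the loop is still NMP, yet a passive device stabilizes it.

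Section 2 describes the system and the devices. Section 3 derives the limitations, Section 4 evaluates them for one machine, and Section 5 concludes.

## 2. Model

### 2.1 Network Model with Collocated Control

Consider the linearized power system
$$\dot x=Ax+Bu+\Delta,\qquad y=Cx+Du, \tag{1}$$
with disturbance $\Delta$ and transfer function $G(s)=C(sI-A)^{-1}B+D$. The input $u\in\mathbb R^m$ collects power injections. An active injection is paired in $y$ with the phase angle at its node, and a reactive injection with the relative voltage deviation.

We assume throughout that $D=D^{\mathsf T}\succ0$. This holds in the multi-machine model of Björk and Johansson (2019) when all branches are purely inductive. The zeros are the eigenvalues of $A-BD^{-1}C$.

### 2.2 Passive Damping Devices

**Definition 1.** A *response* is a solution of (1) with $x(0)=0$, $u(0)=0$ and $u$ locally absolutely continuous. It is *passive* if
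$$\int_0^T u^{\mathsf T}\dot y\,dt\le0\qquad\text{for all }T\ge0 .$$
We say that *no passive device stabilizes* (1) if there is a rectangular disturbance pulse after which $|x|$ grows exponentially in every passive response.

By scaling, the pulse can be arbitrarily small. Nothing is assumed about how $u$ is generated. The devices may be nonlinear or switched, exchange energy with each other, and know the full state.

For $m=1$, a *passive LTI controller* is $u=-K(s)y$ with $K(s)/s$ rational and positive real.

For a passive response, define $v=D^{1/2}u$ and $\rho\ge0$ by
$$\rho^2=|v|^2-2\int_0^t u^{\mathsf T}\dot y\,dt .$$
Then $v=\rho w$ with $|w|\le1$. We set $w=0$ where $\rho=0$.

**Lemma 1.** *In a passive response, $\rho$ is locally absolutely continuous and*
$$\dot\rho=-w^{\mathsf T}D^{-1/2}C\dot x\quad\text{a.e.} \tag{2}$$
*If $\Delta=x_0/t_0$ on $[0,t_0]$, then $x(t_0)=x_0+O(t_0)$ and $\rho(t_0)\le|D^{-1/2}Cx_0|+O(t_0)$ as $t_0\to0$, uniformly over passive responses.*

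*Proof.* Since $\dot y=C\dot x+D\dot u$, we have $\frac d{dt}\rho^2=-2u^{\mathsf T}C\dot x$. Integrate the derivative of $\sqrt{\rho^2+\epsilon}$ and let $\epsilon\to0$ to get (2).

By (1), (2) and Gronwall's inequality, $|x|+\rho$ is bounded on $[0,t_0]$, uniformly in $t_0\le1$ and in the response. Hence $\dot x=x_0/t_0+O(1)$, and both estimates follow by integration. ∎

### 2.3 Single-Machine Infinite Bus Model

We use the one-axis machine with proportional AVR and no direct damping from Björk and Johansson (2019). Its internal voltage $Ee^{j\delta}$, with $0<\delta<\pi/2$, is joined to the infinite bus $E_N$ by a total reactance $X>x_d'$.

The control bus has voltage $Ve^{j\theta}=\beta Ee^{j\delta}+(1-\beta)E_N$. Here $0<\beta\le\beta_1=1-x_d'/X$, and $\beta=\beta_1$ is the terminal, with amplitude $V_1$. The device injects active power through a coupling reactance $x_c\ge0$ that carries no steady flow, and $y$ is the angle on the device side.

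Let $x_\Delta=x_d-x_d'>0$, and put
$$K_0=\frac{x_\Delta V_1}{\beta_1x_d'E},\qquad k=\frac{K_A}{K_0},\qquad a_0=\frac{x_\Delta E_N\sin\delta}{T_{do}'X},\qquad d=\frac{\beta(1-\beta)X}{V^2}.$$
All line sections carry the same active power. Using this, the matrices of that paper become
$$A=\begin{bmatrix}0&1&0\\-a_{21}&0&-a_{23}\\-a_{31}&0&-a_{33}\end{bmatrix},\quad B=\begin{bmatrix}0\\b_2\\b_3\end{bmatrix},\quad C=\begin{bmatrix}c_1&0&c_3\end{bmatrix},\quad D=d+\frac{x_c}{V^2}, \tag{3}$$
where
$$a_{21}=\frac{EE_N\cos\delta}{MX},\qquad a_{23}=\frac{E_N\sin\delta}{MX},\qquad a_{31}=a_0(1-k),$$
$$a_{33}=\frac{1+x_\Delta/X+K_A\beta_1\cos(\delta-\theta_1)}{T_{do}'},\qquad b_3=d\,a_0\Big(1-k\,\frac{1-\beta/\beta_1}{1-\beta}\Big),$$
$$c_1=Mb_2=\frac{\beta E\cos(\delta-\theta)}{V},\qquad c_3=\frac{\beta\sin(\delta-\theta)}V .$$
The characteristic polynomial is $(s^2+a_{21})(s+a_{33})-a_{23}a_{31}$. By the Routh–Hurwitz test, the electromechanical mode is unstable for $K_A>K_0$.

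**Remark 1 (Placement).** If $K_A\ge2K_0$, the loop is NMP at every such bus. Indeed, $A-BC/D$ has the form of $A$, with $a_{23}$ increased and $a_{31}$ replaced by $a_{31}+b_3c_1/D\le a_0(1-k+c_1)$. The identity $V=\beta E\cos(\delta-\theta)+(1-\beta)E_N\cos\theta$ gives $c_1<1$. The new coefficient is thus negative, and the same test applies.

## 3. Passive Control Limitations

Sections 3.1–3.3 concern a sequence of models (1) of fixed dimension. "Eventually" means for all but finitely many members of the sequence.

**Assumption 1 (One weakly unstable, weakly coupled mode).** There are positive numbers $h\to0$ such that:

1. $A$, $F=BD^{-1/2}/h$ and $H=D^{-1/2}C/h$ converge.
2. The limit of $A$ has simple eigenvalues $\pm j\Omega$, with $\Omega>0$. Its other eigenvalues have negative real parts.
3. The eigenvalue $p\to j\Omega$ of $A$ satisfies $\operatorname{Re}p/h\to\sigma\in(0,\infty]$.
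4. With convergent right and left eigenvectors $\mathbf r,\mathbf l$ of $p$, normalized by $\mathbf l^{\mathsf T}\mathbf r=1$, the vectors $f=\lim F^{\mathsf T}\mathbf l$ and $c=\lim H\mathbf r$ are nonzero.

The number and order of the machines are not restricted. Weak coupling arises at a very stiff bus. It also arises at any bus when the device has a small rating, and hence a large coupling reactance.

The zeros are the eigenvalues of $A-h^2FH$. One of them is
$$q=p-h^2f^{\mathsf T}c+o(h^2),$$
which is eventually NMP. For $m=1$ we describe its position by $\gamma\ge0$ and $\phi=\arg(jfc)\in(-\pi,\pi]$, where
$$\gamma e^{j\phi}=\lim\frac{j\Omega\,(p-q)}{2(\operatorname{Re}p)^2}=\frac{j\Omega fc}{2\sigma^2}. \tag{4}$$
Thus $\phi=0$ means that the zero lies directly above the pole.

### 3.1 Arbitrary Passive Devices

Let $\langle\cdot\rangle$ denote the mean over $\vartheta\in[0,2\pi]$. Put $g=-2j\Omega c$ and
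$$\sigma^*=\min_{\xi>0}\Big\langle\,\big|\operatorname{Re}\big[(g/\xi-\xi\bar f)e^{j\vartheta}\big]\big|\,\Big\rangle . \tag{5}$$
The minimum exists because $f,g\ne0$.

**Theorem 1.** *Let Assumption 1 hold, with any $m\ge1$.*

*(a) If $\sigma>\sigma^*$, then eventually no passive device stabilizes (1).*

*(b) If $\sigma<\sigma^*$, then eventually (1) is exponentially stabilized by a linear periodic passive device that sets $\dot y$ from $u$ and has one internal state.*

*Proof.* Write $x=2\operatorname{Re}(a\mathbf r)+x_s$ with $a=\mathbf l^{\mathsf T}x$. The component $x_s$ belongs to modes that are stable uniformly along the sequence. For $\Delta=0$ and a suitable fixed quadratic norm $\|\cdot\|$,
$$\begin{aligned}\dot a&=pa+h(f+o(1))^{\mathsf T}v,\\ -H\dot x&=\operatorname{Re}(ga)+o(1)|a|+O(|x_s|+h|v|),\\ \tfrac d{dt}\|x_s\|^2&\le-|x_s|^2+O(h)|v||x_s| .\end{aligned} \tag{6}$$
The error bounds depend only on the models. Part (b) is derived from (6) in Appendix A.

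For (a), let $\xi$ attain the minimum in (5). The function
$$\mathcal M(\psi)=\big|\operatorname{Re}[(g-\xi^2\bar f)e^{j\psi}]\big|$$
has mean $\xi\sigma^*$. So there is a periodic $C^1$ function $\Lambda$ with $\Omega\Lambda'=\mathcal M-\xi\sigma^*$. With $a=re^{j\psi}$, define
$$U=\xi^2r^2-\rho^2-\|x_s\|^2+2h\xi r^2\Lambda(\psi).$$

Consider a passive response after the pulse, at times when $U>0$. Then $r>0$ and $\rho\le(\xi+O(h))r$. By (6), $\dot\psi=\Omega+o(1)$ and $\dot r=o(1)r$. Equation (2) reads $\dot\rho=-hw^{\mathsf T}H\dot x$, so
$$\frac d{dt}(\xi^2r^2-\rho^2)=2\xi^2r^2\operatorname{Re}p-2h\rho r\,w^{\mathsf T}\operatorname{Re}[(g-\xi^2\bar f)e^{j\psi}]+o(h)r^2+O(h)r|x_s| .$$
Since $|w|\le1$, the second term is at least $-2h\xi r^2\mathcal M(\psi)-o(h)r^2$. The last term of $U$ has derivative $2h\xi r^2(\mathcal M(\psi)-\xi\sigma^*)+o(h)r^2$. Adding these gives
$$\dot U\ge2\xi^2r^2\big(\operatorname{Re}p-h\sigma^*-o(h)\big)+|x_s|^2-O(h)r|x_s| .$$
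The last two terms sum to at least $-O(h^2)r^2$. Eventually $U\le2\xi^2r^2$, and $\sigma>\sigma^*$ then yields $\dot U\ge\epsilon hU$ for a fixed $\epsilon>0$. Once positive, $U$ therefore stays positive and grows exponentially, and so does $r$.

Finally, apply Lemma 1 with $x_0=2\operatorname{Re}\mathbf r$. For a sufficiently short pulse, every passive response has $a=1+o(1)$, $x_s=o(1)$ and $\rho=O(h)$ at time $t_0$. Hence $U(t_0)>0$. ∎

**Remark 2 (One input).** For scalar $z$ we have $\langle|\operatorname{Re}(ze^{j\vartheta})|\rangle=2|z|/\pi$. Also, $\min_\xi|g/\xi-\xi\bar f|^2=2|fg|-2\operatorname{Re}(fg)$. By (4),
$$(\sigma^*/\sigma)^2=\frac{64}{\pi^2}\,\gamma\cos^2(\phi/2).$$
Case (a) thus holds exactly when
$$\lim\frac{\Omega\,\big(|q-p|+\operatorname{Im}(q-p)\big)}{(\operatorname{Re}p)^2}<\frac{\pi^2}{16}, \tag{7}$$
and case (b) holds when the inequality is reversed. The obstructing zeros fill a parabola with its focus at the pole.

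### 3.2 Time-Invariant Passive Controllers

For $|\phi|<\pi$, $N\ge1$ and $n=N+1$, define
$$\gamma_\infty(\phi)=\frac{1/\phi-\cot\phi}{\sin\phi},\qquad \gamma_N(\phi)=\frac{n^2}{N^2}\cdot\frac{\frac1n\cot\frac\phi n-\cot\phi}{\sin\phi}.$$
By continuity, $\gamma_\infty(0)=\frac13$ and $\gamma_N(0)=\frac{N+2}{3N}$. Note that $\gamma_1=1/\cos^2(\phi/2)$ and $\gamma_N\to\gamma_\infty$.

Near the mode, the closed loop will reduce to
$$\Phi(\varsigma)=\varsigma-1+e^{j\phi}\int_{\mathbb R}\frac{d\mu(x)}{\varsigma-jx},$$
where $\mu$ is a nonnegative measure. The following lemma is proved in Appendix B.

**Lemma 2.** *Let $|\phi|<\pi$.*

*(a) If $\mu(\mathbb R)\le\gamma<\gamma_\infty$, then $\Phi$ has a zero with $\operatorname{Re}\varsigma\ge\sqrt{1-\gamma/\gamma_\infty}$.*

*(b) There is a measure with positive masses $\mu_i$ at $N$ distinct points $x_i$, of total mass $(1-1/n)^2\gamma_N$, such that*
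$$\Phi(\varsigma)\prod_i(\varsigma-jx_i)=(\varsigma-\varsigma_0)^n,\qquad \operatorname{Re}\varsigma_0=1/n.$$

**Theorem 2.** *Let Assumption 1 hold with $m=1$ and $|\phi|<\pi$.*

*(a) Suppose $\gamma<\gamma_\infty(\phi)$ and $0<b<\sqrt{1-\gamma/\gamma_\infty}$. Eventually, every passive LTI controller leaves a closed-loop pole with real part greater than $b\operatorname{Re}p$.*

*(b) Suppose $\gamma>\gamma_N(\phi)$. Eventually, (1) is stabilized by a passive controller*
$$K(s)=\sum_{i=1}^Nk_i\,\frac{s^2+2\kappa s}{s^2+2\kappa s+\Omega_i^2},\qquad k_i,\kappa,\Omega_i>0. \tag{8}$$
*Such an $N$ exists whenever $\gamma>\gamma_\infty(\phi)$.*

Each term of (8) is the power–angle response of a damped classical machine behind a reactance. Divided by $s$, it equals $k_i/(s+\Omega_i^2/(s+2\kappa))$, which is positive real.

*Proof.* Let $S=1/(1+DK)$. Then
$$S(1+KG)=1+(1-S)h^2H(sI-A)^{-1}F.$$
Substitute $s=j\operatorname{Im}p+\varsigma\operatorname{Re}p$. Locally uniformly in $\varsigma$,
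$$\Phi_h(\varsigma):=(\varsigma-1)S(1+KG)=\varsigma-1+(1-S)\operatorname{Re}p\,\Big(\frac{fc}{\sigma^2}+o(1)\Big). \tag{9}$$

(a) Suppose that the claim fails for some controllers along a subsequence. Since $1/(sS)=1/s+DK/s$, the function $sS$ is positive real, and $0<S(s)\le1$ for real $s>0$. The integral representation of positive real functions gives
$$S(s)=S_\infty+\int_{(0,\infty)}\frac{\omega^2}{s^2+\omega^2}\,d\nu(\omega),\qquad S_\infty\ge0,\quad\nu\ge0.$$
Here the bound $S(0+)\le1$ excludes an atom at zero and gives $S_\infty+\nu(0,\infty)\le1$.

The integrand equals $\frac12\big(\frac{j\omega}{s+j\omega}-\frac{j\omega}{s-j\omega}\big)$, and the first fraction has modulus at most one for $\operatorname{Im}s>0$. With $x=(\omega-\operatorname{Im}p)/\operatorname{Re}p$, it follows that
$$S\operatorname{Re}p=\frac\Omega{2j}\int\frac{d\nu}{\varsigma-jx}+o(1),$$
locally uniformly in $\operatorname{Re}\varsigma>0$.

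Pass to a subsequence along which $\nu$, viewed as a measure in $x$, converges vaguely. By (4) and (9), $\Phi_h\to\Phi$ locally uniformly, with $\mu(\mathbb R)\le\gamma$. Lemma 2(a) and Hurwitz's theorem eventually give a zero of $\Phi_h$ with $\operatorname{Re}\varsigma>b$. As $S$ has neither poles nor zeros in the open right half-plane, this is a closed-loop pole, a contradiction.

(b) Take the measure from Lemma 2(b). Choose $\epsilon\in(1/n,1)$ so close to $1/n$ that the numbers $\nu_i=\mu_i/(\gamma(1-\epsilon)^2)$ sum to less than one. Set
$$\kappa=\frac{\epsilon\operatorname{Re}p}{1-\epsilon},\qquad \omega_i=\operatorname{Im}p+\frac{x_i\operatorname{Re}p}{1-\epsilon},\qquad S=1-\sum_i\frac{\nu_iz}{z+\omega_i^2},\qquad z=s^2+2\kappa s .$$
As a function of real $z$, $S$ decreases between its poles and is positive at infinity. It therefore has $N$ simple negative zeros $-\Omega_i^2$, at which $1/S$ has negative residues. Since $S=1$ at $z=0$, the controller $K=(1/S-1)/D$ has the form (8).

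The closed-loop characteristic polynomial is
$$\det(sI-A)\prod_i(z+\omega_i^2)\;S(1+KG).$$
It converges to $\det(sI-\lim A)(s^2+\Omega^2)^N$. Exactly $n$ roots thus approach each of $\pm j\Omega$, and the others are eventually stable.

By (9), $\Phi_h(\varsigma)\to\Phi(\epsilon+(1-\epsilon)\varsigma)/(1-\epsilon)$ away from the poles of the limit. This limit has an $n$-fold zero at $(\varsigma_0-\epsilon)/(1-\epsilon)$, in the open left half-plane. By Hurwitz's theorem, the $n$ roots near $j\Omega$ are eventually stable, as are their conjugates. ∎

### 3.3 Active Power Injection in the SMIB Model

**Corollary 1.** *In (3), fix the machine and its operating point, let $K_A\downarrow K_0$, and put $\zeta=\operatorname{Re}p/|p|$.*

*(i) Let $x_c=0$ and $\beta\to0$, with $\beta E\cos\delta/(E_N\zeta^2)\to L<\infty$. Eventually the loop is NMP, and:*

- *If $L<\pi^2/16$, no passive device stabilizes it.*
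- *If $\pi^2/16<L<4/3$, a periodic passive device stabilizes it, but no passive LTI controller does.*
- *If $L>4/3$, a controller (8) stabilizes it, for any $N$ with $L>\frac43\cdot\frac{N+2}N$.*

*(ii) Let $\beta$ be fixed and $x_c\to\infty$, with $x_c\zeta^2$ tending to a positive limit. Then Theorems 1 and 2 apply with $0<\phi<\pi$ and*
$$\gamma e^{j\phi}=\lim\frac{c_1}{4D(\operatorname{Re}p)^2}\Big(b_2-\frac{a_{23}b_3}{a_{33}+j\Omega}\Big). \tag{10}$$

*Proof.* Take $h=\beta/\sqrt D$, so that $F=B/\beta$ and $H=C/\beta$ converge. At $K_A=K_0$ we have $a_{31}=0$, and the eigenvalues of $A$ are $-a_{33}$ and $\pm j\Omega$, with $\Omega^2=a_{21}$. Moreover,
$$C(sI-A)^{-1}B=\frac{c_1}{s^2+\Omega^2}\Big(b_2-\frac{a_{23}b_3}{s+a_{33}}\Big)+\frac{c_3b_3}{s+a_{33}} .$$
Inserting its residue at $j\Omega$ in (4) gives (10) in both cases.

In case (ii), $b_3>0$ at $k=1$, so the bracket has positive imaginary part. In case (i), $b_3/\beta\to0$ and $c_1b_2/D\sim\beta\Omega^2E\cos\delta/E_N$, so $\phi=0$ and $\gamma=L/4$. In both cases $fc\ne0$, and Assumption 1 holds. ∎

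### 3.4 A Test for a Fixed System

The obstruction can also be certified without Assumption 1. The argument adapts the use of indefinite storage functions in dominance theory (Forni and Sepulchre, 2019).

**Proposition 1.** *Let $\lambda>0$. Suppose that $A$ has an eigenvalue to the right of the line $\operatorname{Re}s=\lambda$ and none on it. Suppose also that $sG(s)+(sG(s))^*$ is uniformly positive definite on that line. Then (1) has a zero to the right of the line, and no passive device stabilizes (1).*

*Proof.* Let $\mathcal Q(x,u)=u^{\mathsf T}C(Ax+Bu)+\lambda u^{\mathsf T}Du$. On the line, its Hermitian extension at $x=(sI-A)^{-1}Bu$ equals $\operatorname{Re}(u^*sG(s)u)$. The strict Kalman–Yakubovich–Popov lemma, which needs no controllability (Rantzer, 1996, Theorem 1), turns this uniform positivity into a symmetric $\Pi$ with
$$2x^{\mathsf T}\Pi\big((A-\lambda I)x+Bu\big)<\mathcal Q(x,u)\qquad\text{for }(x,u)\ne0. \tag{11}$$

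Put $\Gamma=C^{\mathsf T}D^{-1}C$ and $A_\tau=A-\tau BD^{-1}C$ for $0\le\tau\le1$. Taking $u=-\tau D^{-1}Cx$ in (11) and using $\tau^2\le\tau$ gives
$$x^{\mathsf T}(2\Pi+\tau\Gamma)(A_\tau-\lambda I)x<0\qquad\text{for }x\ne0.$$
No eigenvalue of $A_\tau$ can then lie on the line, so $A_1$ has one to its right. The real or imaginary part of its eigenvector gives an $x_0$ with $x_0^{\mathsf T}(2\Pi+\Gamma)x_0<0$.

By Lemma 1, a short pulse makes $U=2x^{\mathsf T}\Pi x+\rho^2$ negative in every passive response. Afterwards, (2), (11) and $u^{\mathsf T}Du\le\rho^2$ give $\dot U\le2\lambda U$. Since $2x^{\mathsf T}\Pi x\le U$, the state grows at least as fast as $e^{\lambda t}$. ∎

For the unstable SMIB model, write
$$\frac GD=1+\frac{R_1}{s-p}+\frac{\bar R_1}{s-\bar p}+\frac{R_3}{s-\lambda_3},\qquad\lambda_3<0,$$
and take $\lambda=\operatorname{Re}p/2$. On the upper half of the line, $|s/(s-p)|\le1+2/\zeta$, while $|s-\bar p|$ and $|s-\lambda_3|$ are at least $|s|$. Proposition 1 therefore applies if
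$$(2+2/\zeta)|R_1|+|R_3|<\operatorname{Re}p/2 . \tag{12}$$

### 3.5 Summary

Under Assumption 1 with one input and $|\phi|<\pi$, the thresholds are as follows. The cases of equality are not decided.

| Devices | Threshold for $\gamma$ | Threshold for $L$ in Corollary 1(i) |
|---|---|---|
| All passive devices (sharp) | $\pi^2/(64\cos^2\frac\phi2)$ | $\pi^2/16$ |
| Passive LTI controllers (sharp) | $(1/\phi-\cot\phi)/\sin\phi$ | $4/3$ |
| One tuned machine (sufficient) | $1/\cos^2\frac\phi2$ | $4$ |

At $\phi=0$, time variation reduces the required separation by the factor $64/(3\pi^2)\approx2.16$ relative to the best LTI design. Nonlinearity and full state information give no further reduction.

## 4. Numerical Study

Take $E=1.12$, $E_N=1$, $\delta=50^\circ$, $X=0.95$, $x_d'=0.3$, $x_d=1.8$, $T_{do}'=8$ s, $M=7/377$ and $K_A=100$. Then $K_0\approx6.52$, so every bus is NMP by Remark 1. We find $p\approx0.367+6.895j$, $\lambda_3\approx-9.354$ and $\zeta\approx0.053$.

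With $x_c=0$ and $\beta=0.0015$, the residues satisfy $|R_1|<0.0042$ and $|R_3|<0.0011$. The left side of (12) is below $0.168$ and the right side exceeds $0.183$. No passive active-power device of any size stabilizes the machine from this bus. At the terminal, $|R_1|\approx2.12/D$ and $|R_3|\approx0.055/D$, so (12) holds for $x_c\ge470$ p.u.

We can also evaluate (4) without the limit, using $p-q\approx R_1$ and $\Omega\approx\operatorname{Im}p$. Near the infinite bus this gives $\gamma\approx71\beta$ and $\phi\approx-10^\circ$. At the terminal it gives $\gamma\approx54/D$ and $\phi\approx1^\circ$. The resulting thresholds are leading-order estimates, without error bounds.

| Devices | Smallest $\beta$, with $x_c=0$ | Largest $x_c$ at the terminal |
|---|---|---|
| All passive devices | 0.0022 | 350 p.u. |
| Passive LTI controllers | 0.0047 | 160 p.u. |
| One tuned machine | 0.014 | 54 p.u. |

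The whole line is NMP, but by these estimates the obstruction covers less than one percent of it.

## 5. Conclusions

AVR-induced zeros can prevent stabilization by every passive device. For one weakly unstable, weakly coupled mode, Theorems 1 and 2 give the exact asymptotic extent of this obstruction. With one input and $|\phi|<\pi$, the critical pole–zero distance is of order $(\operatorname{Re}p)^2/\Omega$. The constructions show that the impossibility claim cannot be extended beyond these thresholds.

The results concern nominal stability of the linearized model. The stabilizing devices are tuned to the mode, and we make no claim about their robustness or their behavior under saturation. Controllers that lose passivity through delay or filtering lie outside the lower bounds.

## Appendix A. Periodic Passive Device

We prove Theorem 1(b). For $m=1$ the injected power approximates a square wave, an idea from synchronized switch damping (Richard et al., 2000). The auxiliary state plays the role of the fictitious flywheel of Li and Horowitz (1999).

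**Device.** Let $\eta$ be a scalar state, put $\mathbf v=(v,\eta)$, and set
$$\frac d{dt}\begin{bmatrix}D^{-1/2}y\\ \eta\end{bmatrix}=\big(J(t)-R(t)\big)\mathbf v,\qquad J=-J^{\mathsf T},\quad R\succeq0 .$$
Then $u^{\mathsf T}\dot y+\eta\dot\eta\le0$, so the device is passive with storage $\eta^2/2$. Since $D^{-1/2}y=hHx+v$, the closed loop has state $(x,\mathbf v)$ and
$$\dot{\mathbf v}=(J-R)\mathbf v-h(H\dot x,0).$$
By (6) and $\operatorname{Re}p=O(h)$, the quantity $|a|^2+\|x_s\|^2+|\mathbf v|^2$ grows at exponential rate at most $O(h)$. Solutions from the unit ball thus stay bounded for times $O(1/h)$. All estimates below are uniform over these solutions.

Let $\vartheta=t\operatorname{Im}p$ and $\alpha=ae^{-j\vartheta}$. We alternate two phases.

**Discharge phase.** Take $J=0$ and $R=I$ for a time $h^{-1/2}$. At its end, $\mathbf v$ and $x_s$ are $o(1)$, and $\alpha$ has changed by $O(h^{1/2})$. After the first discharge, $x_s$ stays $o(1)$ by (6).

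**Transfer phase.** This phase starts at the end $t_1$ of a discharge and lasts for a time $T/h$. Let $\tau=h(t-t_1)$. Choose a smooth $w(\tau,\vartheta)\in\mathbb R^m$, $2\pi$-periodic in $\vartheta$, with $|w|<1$. Set
$$\mathbf n=\big(w,\sqrt{1-|w|^2}\big),\qquad J=\dot{\mathbf n}\mathbf n^{\mathsf T}-\mathbf n\dot{\mathbf n}^{\mathsf T},\qquad R=I-\mathbf n\mathbf n^{\mathsf T}.$$
Write $\mathbf v=\varrho\,\mathbf n+\mathbf v_\perp$ with $\mathbf v_\perp\perp\mathbf n$. As $\mathbf n^{\mathsf T}J=-\dot{\mathbf n}^{\mathsf T}$,
$$\dot\varrho=-hw^{\mathsf T}H\dot x,\qquad \tfrac12\tfrac d{dt}|\mathbf v_\perp|^2\le-|\mathbf v_\perp|^2+h|H\dot x||\mathbf v_\perp| .$$
Hence $v=\varrho w+o(1)$.

By (6), $Z=(\alpha,\varrho)$ obeys a real-linear equation $dZ/d\tau=\mathcal A(\tau,\vartheta)Z+o(1)$ with smooth coefficients, periodic in $\vartheta$. Write $\mathcal A=\langle\mathcal A\rangle+\partial_\vartheta\mathcal B$ with $\mathcal B$ periodic. Gronwall's inequality, applied to $Z-(h/\operatorname{Im}p)\mathcal BZ$, shows that $Z$ stays within $o(1)$ of the solution of
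$$\alpha'=\sigma\alpha+\varrho\,\langle f^{\mathsf T}we^{-j\vartheta}\rangle,\qquad \varrho'=\langle w^{\mathsf T}\operatorname{Re}(g\alpha e^{j\vartheta})\rangle,\qquad\varrho(0)=0 . \tag{A.1}$$

**Waveform.** Given $\psi_0$, we construct $w$ so that (A.1) takes $\alpha(0)=e^{j\psi_0}$ to $\alpha(T)=0$. For $0\le\chi\le\pi/2$, let
$$Y_\chi(\vartheta)=\operatorname{Re}\big[(g\cos^2\chi-\bar f\sin^2\chi)e^{j\vartheta}\big],\qquad w_\chi=\frac{Y_\chi}{\sqrt{\epsilon^2+|Y_\chi|^2}} .$$
By (5) with $\xi=\tan\chi$, we have $\langle|Y_\chi|\rangle\ge\sigma^*\sin\chi\cos\chi$. The left side is also positive at both endpoints. Since $\sigma<\sigma^*$ and $w_\chi^{\mathsf T}Y_\chi\ge|Y_\chi|-\epsilon$, we can fix $\epsilon>0$ so that the right side of
$$\chi'=\langle w_\chi^{\mathsf T}Y_\chi\rangle-\sigma\sin\chi\cos\chi,\qquad\chi(0)=0, \tag{A.2}$$
is positive on $[0,\pi/2]$. Then $\chi$ reaches $\pi/2$ at a finite time, which we take as $T$. Define $\psi$ by
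$$\psi'=\tan\chi\,\langle w_\chi^{\mathsf T}\operatorname{Im}(fe^{-j\vartheta})\rangle,\qquad\psi(0)=\psi_0 . \tag{A.3}$$
The mean in (A.3) is smooth in $\chi$. At $\chi=\pi/2$ it equals $-\langle\partial_\vartheta\sqrt{\epsilon^2+|Y_{\pi/2}|^2}\rangle=0$. Thus $\psi$ is smooth on all of $[0,T]$.

Set $w(\tau,\vartheta)=w_{\chi(\tau)}(\vartheta+\psi(\tau))$. Substituting $\alpha=\ell e^{j\psi}\cos\chi$ and $\varrho=\ell\sin\chi$ in (A.1) gives exactly (A.2), (A.3) and a linear equation for $\ell$ with bounded coefficient. Therefore $\alpha(T)=0$.

**Period.** For this fixed $w$ with $\psi_0=0$, the map $\alpha(0)\mapsto\alpha(T)$ of (A.1) is real-linear and singular. Its range lies in a real line through the origin. Choose $\psi_0$ for a second transfer so that this line is mapped to zero.

The sequence discharge, first transfer, discharge, second transfer, discharge then has a closed-loop transition matrix of norm $o(1)$. Eventually this norm is less than one, and periodic repetition gives exponential stability. ∎

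## Appendix B. Extremal Problem

We prove Lemma 2. Negative $\phi$ follows by complex conjugation, so first let $0<\phi<\pi$. Let $\mu$ have positive masses $\mu_i$ at $N$ distinct points $x_i$.

Put $z=\cot\phi+j\varsigma$ and $e_i=\cot\phi-x_i$. Then $\operatorname{Im}z=\operatorname{Re}\varsigma$ and
$$j\Phi=z-e^{j\phi}\Psi(z),\qquad \Psi(z)=\frac1{\sin\phi}+\sum_i\frac{\mu_i}{z-e_i}.$$
Let $z_1,\dots,z_n$ be the zeros. Expand the logarithm of
$$1-\frac{e^{j\phi}\Psi(z)}z=\frac{\prod_k(z-z_k)}{z\prod_i(z-e_i)}$$
at infinity. The imaginary parts of the coefficients of $z^{-1}$ and $z^{-2}$ give
$$\sum_k\operatorname{Im}z_k=1,\qquad \sum_k\operatorname{Re}z_k\operatorname{Im}z_k=\cot\phi+\mu(\mathbb R)\sin\phi . \tag{B.1}$$

**Part (a).** Assume for now that all $e_i\ne0$ and $\Psi(0)\ne0$. Then $z=e^{j\vartheta}\Psi(z)$ has no real roots for $0<\vartheta\le\phi$. Let $\alpha_k\in(0,\pi)$ be the arguments of its roots modulo $\pi$.

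The product of the roots is $e^{j\vartheta}$ times a nonzero real number. So $\sum\alpha_k-\vartheta$ is a multiple of $\pi$, and it is constant by continuity. Since $\operatorname{Im}\Psi(z)\operatorname{Im}z\le0$, each root satisfies $\sin(\alpha_k-\vartheta)\sin\alpha_k\le0$, that is, $\alpha_k\le\vartheta$. Letting $\vartheta\to0$ shows that the constant is zero. At $\vartheta=\phi$ we obtain
$$\sum_k\alpha_k=\phi . \tag{B.2}$$

Write $u_k=\operatorname{Im}z_k$, so that the second sum in (B.1) is $\sum u_k^2\cot\alpha_k$. Let $u_+$ and $\alpha_+$ be the sums of $u_k$ and of $\alpha_k$ over the indices with $u_k>0$. By (B.1), $u_+-1$ is the sum of $|u_k|$ over the other indices.

The function $\mathcal L(\alpha)=1/\alpha-\cot\alpha$ has nonnegative Taylor coefficients and vanishes at zero. So (B.2) gives $\sum\mathcal L(\alpha_k)\le\mathcal L(\phi)$. With $u_{\max}=\max_ku_k$, the Cauchy–Schwarz inequality yields
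$$\sum_{u_k>0}u_k^2\cot\alpha_k\ge\frac{u_+^2}{\alpha_+}-u_{\max}^2\mathcal L(\phi).$$

An index with $u_k<0$ contributes negatively only if $\alpha_k>\pi/2$. By (B.2) there is at most one such index, and for it $\pi-\alpha_k>\alpha_+$. Its contribution is at least
$$-\frac{u_k^2}{\pi-\alpha_k}\ge-\frac{(u_+-1)^2}{\alpha_+}.$$
As $u_+^2-(u_+-1)^2\ge1$ and $\alpha_+\le\phi$, we conclude that
$$\cot\phi+\mu(\mathbb R)\sin\phi\ge\frac1\phi-u_{\max}^2\mathcal L(\phi).$$
This is $u_{\max}^2\ge1-\mu(\mathbb R)/\gamma_\infty$, as claimed.

Any measure of mass at most $\gamma$ is a weak limit of atomic measures satisfying the temporary assumptions, and $\phi=0$ is a limit of positive phases. The corresponding functions $\Phi$ converge locally uniformly in the right half-plane. A zero with $\operatorname{Re}\varsigma\ge b>0$ satisfies $|\varsigma-1|\le\mu(\mathbb R)/b$. The zeros just found therefore have a convergent subsequence, which proves (a) in general.

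**Part (b).** Let $z_0=(\cot(\phi/n)+j)/n$, and write $(z-z_0)^n=P_1(z)-e^{j\phi}P_2(z)$ with real polynomials $P_1,P_2$. Then $P_1$ is monic of degree $n$, and $P_2$ has leading term $z^{n-1}/\sin\phi$.

Parametrize the real line by $z=(\cot(\phi/n)+\cot\vartheta)/n$ with $0<\vartheta<\pi$. Then $z-z_0=e^{-j\vartheta}/(n\sin\vartheta)$, and
$$\frac{zP_2(z)}{P_1(z)}=\frac{z\sin n\vartheta}{\sin(n\vartheta+\phi)} .$$
The roots of $P_1$ correspond to $\vartheta_i=(i\pi-\phi)/n$ for $i=1,\dots,n$. The last one is $z=0$, and the others are positive numbers $e_1,\dots,e_N$. The residue at $e_i$ is
$$\mu_i=\frac{e_i\sin\phi}{n^2\sin^2\vartheta_i}>0 .$$

Thus $zP_2/P_1$ has the form of $\Psi$, and $z-e^{j\phi}\Psi=(z-z_0)^n/\prod_i(z-e_i)$. The only zero has $\operatorname{Re}\varsigma_0=\operatorname{Im}z_0=1/n$. By (B.1), the total mass is $(\frac1n\cot\frac\phi n-\cot\phi)/\sin\phi=(1-1/n)^2\gamma_N$.

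As $\phi\downarrow0$, we have $x_i\to-\frac1n\cot\frac{i\pi}n$, $\mu_i\to(n\sin\frac{i\pi}n)^{-2}$ and $\varsigma_0\to1/n$. This gives the case $\phi=0$. ∎
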